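# Large dimensional sample covariance matrices under coordinatewise weak dependence: sharp rates in sparse directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sample covariance matrix of $n$ centred, jointly Gaussian vectors of dimension $p$. The $n\times n$ covariance matrix of each single coordinate is assumed to have norm at most $L$. The cross covariances between different coordinates of different observations are arbitrary. We prove a deviation inequality that holds for all linear combinations of the coordinates at once. It extends to linear transforms of independent sub-Gaussian variables.

For identically distributed Gaussian observations we find the minimax rate in the $s$-sparse operator norm, when $L\ge1$ and $\log(2p)\le s\le p^{1-\gamma}$ for a fixed $\gamma>0$. If the $s$-sparse eigenvalues are bounded above and below, the rate is $\min\{1,\sqrt{Ls\log s\log p/n}\}$. If all eigenvalues are so bounded and $Ls\le n^{1-\gamma}$, then $\log s\log p$ is replaced by $\log p+\log s\log\min(n,p)$. For bounded $L$ and a well-conditioned covariance matrix, the Lasso and, given a spectral gap, sparse principal components keep their i.i.d. rates with a sample size nearly linear in the sparsity.

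**Key words and phrases.** High-dimensional data, cross covariances, trace condition, sparse operator norm, restricted eigenvalues, minimax rate, chaining.

**AMS 2020 Subject Classifications.** Primary 62H12; Secondary 60B20, 62C20, 62M10.

## 1 Introduction

In brain imaging, genomics and macroeconomics, many variables are recorded on a modest number of occasions. The data form a $p\times n$ matrix $X=((x_{ji}))$ whose rows are the variables and whose columns are the observations. Inference about the covariance matrix $\Sigma$ of a column starts from $\hat\Sigma=n^{-1}XX^\top$. The columns are often dependent; see [Efron, 2009] for microarrays and [Shu and Nan, 2019] for fMRI data.

This dependence has two parts. The first consists of the autocovariances within each row, which can be examined one variable at a time. The second consists of the *cross covariances* $\mathrm{Cov}(x_{ji},x_{kl})$ with $j\ne k$ and $i\neq l$. These are far more numerous, and assumptions on their joint effect are hard to check. We ask what it costs to assume nothing about them.

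[Bhattacharjee and Bose, 2014] showed that the banded estimator keeps the rate of [Bickel and Levina, 2008] for dependent Gaussian columns. Their trace condition involves at most two rows at a time. [Shu and Nan, 2019] treated thresholding and precision matrix estimation under conditions on single rows. Both arguments go through the largest entry of $\hat\Sigma-\Sigma$, which has order $\sqrt{\log p/n}$ under weak dependence.

Sparse regression and sparse principal components need control of $u^\top(\hat\Sigma-\Sigma)u$ for all $s$-sparse unit vectors $u$ together. The entrywise bound gives $s\sqrt{\log p/n}$, which is useful only if $n\gg s^2\log p$. For independent columns $n\gg s\log p$ is enough (see [Raskutti et al., 2010] for restricted eigenvalues). Extensions to time series restrict the rows jointly, through the spectral density matrix of every set of $s$ rows [Basu and Michailidis, 2015] or through mixing of the vector process [Wong et al., 2020]. Such conditions can fail even when every row is white noise (Example 2.2).

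We show that, for jointly Gaussian data, arbitrary cross covariances cost at most one logarithmic factor in the sample size (see Theorems 3.1 and 3.2). Over a wide range of $s$ we determine the exact order of this cost for the best possible estimator (see Theorem 3.3). In that range the cost vanishes if $\Sigma$ is well-conditioned and $\log p\ge\log s\log n$. Theorems 3.4 and 3.5 give the consequences for the Lasso and for principal components.

The closest methods come from compressed sensing. [Krahmer et al., 2014] proved a general bound for suprema of chaos processes and applied it to circulant and Gabor matrices. Their covering argument can be adapted to our model. It already gives a sample size nearly linear in $s$, but with a product of four logarithms. For sampled rows of a flat orthogonal matrix, [Burstein et al., 2026] improved the multiscale argument of [Haviv and Regev, 2017] by charging all scales to one relative entropy. That problem corresponds to diagonal matrices $B_j$ in (2.1) below.

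Lemma 4.1 also charges all scales to one entropy. It combines Maurey's sampling method [Pisier, 1981] with a telescoping argument in the spirit of [van Handel, 2018]. Two further steps handle general $B_j$. We group the rows that have appreciable cross covariance, and we split the quadratic form along low rank approximations so that each term is linear in $u$. The lower bound uses subspaces of $\mathbb F_2^b$, as in the work of [Błasiok et al., 2023] on Walsh matrices.

## 2 The model, assumptions and examples

Let $n,p\ge2$, and let $X_1,\dots,X_p\in\mathbb R^n$ be the rows of $X$. We assume that

$$X_j=B_j\xi,\qquad 1\le j\le p. \tag{2.1}$$

Here the $B_j$ are non-random $n\times d$ matrices and $d$ is arbitrary. The coordinates of $\xi$ are independent, with mean zero, variance one and $\mathrm E\exp(\xi_a^2/\kappa^2)\le2$. Every centred jointly Gaussian matrix has this form with an absolute constant $\kappa$.

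Put $\Sigma=((\sigma_{jk}))=\mathrm E\hat\Sigma$. This is the common covariance matrix of the columns if they are identically distributed, and their average covariance matrix otherwise. Stationarity is not assumed.

Write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm. Our only restriction on the dependence is

$$\max_{1\le j\le p}\|\mathrm{Var}(X_j)\|\le L. \tag{2.2}$$

The trace condition (3.1) of [Bhattacharjee and Bose, 2014] is stronger. Applied to a single row with autocorrelation matrix $\Gamma_j$, it requires $n^{-1}\mathrm{Tr}(\Gamma_j^r)\le M_0^r$ for all $r$. Letting $r\to\infty$ gives (2.2) with $L=M_0\max_j\sigma_{jj}$.

A vector is *$s$-sparse* if it has at most $s$ non-zero entries. The *$s$-sparse operator norm* of a symmetric matrix is

$$\|A\|_{(s)}=\max\{|u^\top Au|:\ |u|=1,\ u\text{ is }s\text{-sparse}\}.$$

**Example 2.1.** If each row is stationary with spectral density $f_j$, then (2.2) holds with $L=2\pi\max_j\sup f_j$. If instead $|\mathrm{Cov}(x_{ji},x_{jl})|\le(1+|i-l|)^{-\alpha}$ with $0<\alpha<1$, it holds with $L=C_\alpha n^{1-\alpha}$. Thus long memory is allowed.

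**Example 2.2.** Let $x_{ji}=\eta_{i-j}$, where the $\eta_i$ are i.i.d. standard normal. This is the design matrix of a regression on $p$ lags. Here $\Sigma=I$ and $L=1$. However, for $s\le\min(n,p)$ the covariance matrix of $s^{-1/2}(X_1+\dots+X_s)$ has norm at least $2s/3$. So a normalized sparse combination of the rows can be strongly dependent.

**Example 2.3.** Some joint structure such as (2.1) is needed. Let $v$ be uniform on $\{-1,1\}^p$. Given $v$, let the columns be i.i.d. centred normal with covariance $(1-n^{-1/2})I+n^{-1/2}vv^\top$. Every row is an i.i.d. standard normal sequence, and $\Sigma=I$. Yet conditioning on $v$ and using Jensen's inequality gives $\mathrm E\|\hat\Sigma-\Sigma\|_{(s)}\ge(s-1)/\sqrt n$ for $s\le p$.

## 3 Results

Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $\kappa$ and may change from line to line.

**Uniform deviations.** Define

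$$N=\min\{p,\ n+\|\Sigma\|/L\},\qquad \Psi(k)=\log(2p)+\log(2k)\log(2N).$$

For every $\Sigma$ and $k\geq 2$ we have $\Psi(k)\le C\log k\log p$.

**Theorem 3.1.** *Suppose (2.1) and (2.2) hold, and let $t\ge1$. With probability at least $1-e^{-t}$, for all $u\in\mathbb R^p$,*

$$\Big|\sqrt{u^\top\hat\Sigma u}-\sqrt{u^\top\Sigma u}\Big|\le C\|u\|_1\sqrt{\frac{L(\Psi(n)+t)}{n}}.$$

For sparse vectors, $\Psi(n)$ can be replaced by $\Psi(s)$.

**Theorem 3.2.** *Suppose (2.1) and (2.2) hold, and let $s$ be an integer with $\log(2p)\le s\le n$. Then, with $\delta=Ls\Psi(s)/n$,*

$$\mathrm E\|\hat\Sigma-\Sigma\|_{(s)}\le C\Big(\sqrt{\delta\,\|\Sigma\|_{(s)}}+\delta\Big).$$

**Minimax rates.** Consider the centred Gaussian laws of $X$ that have identically distributed columns and satisfy (2.2). Among them, let

$$\begin{aligned}
\mathcal Q&=\{\text{laws with }1/4\le u^\top\Sigma u\le1\text{ for all }s\text{-sparse unit vectors }u\},\\
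\mathcal P&=\{\text{laws with }1/4\le u^\top\Sigma u\le1\text{ for all unit vectors }u\}.
\end{aligned}$$

For a class $\mathcal F$ put $\mathcal R(\mathcal F)=\inf_{\tilde\Sigma}\sup_{\mathcal F}\mathrm E\|\tilde\Sigma-\Sigma\|_{(s)}$. The infimum is over all estimators.

**Theorem 3.3.** *Fix $\gamma\in(0,1)$. Let $L\ge1$, and let $s$ be an integer with $\log(2p)\le s\le p^{1-\gamma}$. The following hold with constants that depend only on $\gamma$.*

*(a) For every $n$,*

$$\mathcal R(\mathcal Q)\asymp\min\Big\{1,\sqrt{\frac{Ls\log s\log p}{n}}\Big\}.$$

*(b) If also $Ls\le n^{1-\gamma}$, then*

$$\mathcal R(\mathcal P)\asymp\min\Big\{1,\sqrt{\frac{Ls\,(\log p+\log s\,\log\min(n,p))}{n}}\Big\}.$$

*In both cases $\hat\Sigma$ attains the rate whenever the square root is at most one.*

**Remark 3.1.** In the range of (a), uniformly consistent estimation over $\mathcal Q$ is possible if and only if $Ls\log s\log p/n\to0$. For $n/L$ independent observations the rate is $\sqrt{Ls\log p/n}$. So the cross covariances cost exactly a factor of order $\log s$ in the sample size. In (b) they cost nothing once $\log p\ge\log s\log n$.

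**Remark 3.2.** Under every law in $\mathcal Q$, each non-zero combination of two rows has an autocorrelation matrix of norm at most $8L$. Hence the extra logarithm cannot be removed by imposing the trace condition on all pairs of rows.

**Remark 3.3.** We do not determine the minimax rate for $s<\log(2p)$ or $s=p^{1-o(1)}$, nor over $\mathcal P$ when $Ls=n^{1-o(1)}$. Theorem 3.1 still gives an upper bound in these cases.

**Regression and principal components.** In the next two theorems we assume (2.1) and (2.2), that all eigenvalues of $\Sigma$ lie in $[\epsilon,\epsilon^{-1}]$, and that

$$n\ge C_1Ls\,\big(\log p+\log n\,\log\min(n,p)\big). \tag{3.1}$$

Here $s\ge1$ is any integer. The constants $C_1,C_2,C_3$ are suitably chosen and depend only on $\kappa$ and $\epsilon$.

Let $e_1$ be the first coordinate vector. Let $\beta$ minimize $(e_1-b)^\top\Sigma(e_1-b)$ subject to $b_1=0$. It is the vector of coefficients in the regression of the first variable on the others.

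**Theorem 3.4.** *Under the above assumptions, suppose $\beta$ is $s$-sparse. Let $\hat\beta$ minimize $(e_1-b)^\top\hat\Sigma(e_1-b)+2\lambda\|b\|_1$ subject to $b_1=0$, where $\lambda=C_2\sqrt{L\log p/n}$. Then with probability at least $1-1/p$,*

$$|\hat\beta-\beta|\le C_3\sqrt{Ls\log p/n}.$$

**Theorem 3.5.** *Under the above assumptions, suppose the two largest eigenvalues of $\Sigma$ differ by at least $\epsilon$, and the leading unit eigenvector $v$ is $s$-sparse. Let $\hat v$ maximize $u^\top\hat\Sigma u$ over $s$-sparse unit vectors, with sign chosen so that $\hat v^\top v\ge0$. Then with probability at least $1-1/p$,*

$$|\hat v-v|\le C_3\sqrt{Ls\log p/n}.$$

**Remark 3.4.** For bounded $L$ these are the usual rates for independent data [Bickel et al., 2009], [Vu and Lei, 2012]. No condition is placed on the dependence of the regression residuals or of the principal component scores.

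## 4 Proofs

Dividing the data by $\sqrt L$, we take $L=1$ in Sections 4.1–4.4. Then $\|B_j\|\le1$. Put $B_u=\sum_ju_jB_j$ and $\mathbb B=\{u:\|u\|_1\le1\}$. With $\|\cdot\|_F$ the Frobenius norm,

$$n\,u^\top\hat\Sigma u=|B_u\xi|^2,\qquad n\,u^\top\Sigma u=\|B_u\|_F^2.$$

Let $\nu=\max_j\|B_j\|_F^2\le n$. We may assume $\nu>0$.

Let $\mathrm{sv}_1(A)\ge\mathrm{sv}_2(A)\ge\cdots$ be the singular values of $A$, padded with zeros. Let $\|A\|_{S_r}$ be their $\ell_r$ norm. For an integer $h\ge1$, to be chosen later, define the norm

$$\|A\|_*=h^{-1}\sum_{i\le h}\mathrm{sv}_i(A).$$

It is the operator norm when $h=1$. In general $\mathrm{sv}_h(A)\le\|A\|_*\le\|A\|$ and $\|A\|_*\le h^{-1/r}\|A\|_{S_r}$. Separating the $h-1$ largest singular values gives

$$\begin{aligned}
\|A\|_F^2&\le\mathrm{rank}(A)\|A\|_*^2+(h-1)\|A\|^2,\\
\|A^\top D\|_F&\le\|A\|_*\|D\|_F+\sqrt{h-1}\,\|A\|\|D\|.
\end{aligned} \tag{4.1}$$

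Let $g,\tilde g$ be independent standard normal vectors in $\mathbb R^d$. We use three standard facts.

* *Gaussian concentration.* An $a$-Lipschitz function of $g$ exceeds its mean by more than $a\sqrt{2x}$ with probability at most $e^{-x}$. In particular, with probability at least $1-e^{-x}$,
$$|Ag|\le\|A\|_F+\|A\|\sqrt{2x}. \tag{4.2}$$
* *The Hanson–Wright inequality* [Rudelson and Vershynin, 2013]. With probability at least $1-2e^{-x}$,
$$|\xi^\top A\xi-\mathrm{Tr}A|\le C(\|A\|_F\sqrt x+\|A\|x). \tag{4.3}$$
The same bound holds for $|g^\top A\tilde g|$.
* *Type 2 of Schatten classes* [Ball et al., 1994]. For $r\ge2$ and independent random signs $\varepsilon_i$,
$$\mathrm E\Big\|\sum_i\varepsilon_iA_i\Big\|_{S_r}^2\le r\sum_i\|A_i\|_{S_r}^2. \tag{4.4}$$

### 4.1 Lemmas

The first lemma describes a probability vector at all accuracies, at a total weighted cost comparable to the cost of one accuracy.

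**Lemma 4.1.** *Let $\Delta$ be the set of probability vectors on $q$ points, and let $\|\cdot\|_{[1]}\le\dots\le\|\cdot\|_{[M]}$ be seminorms on $\mathbb R^q$. Let $\tau\ge1$. Suppose that for all $w\in\Delta$ and $k\ge1$, the empirical distribution $\hat w$ of $k$ independent draws from $w$ satisfies $\mathrm E\|\hat w-w\|_{[M]}\le\sqrt{\tau/k}$.*

*Then for each $m\le M$ there is a finite partition $\mathcal C_m$ of $\Delta$ into cells of $\|\cdot\|_{[m]}$-diameter at most $4\cdot2^{-m}$. Its cells carry positive weights with sum at most one. If $\pi_m(w)$ is the weight of the cell containing $w$, then*

$$\sum_{m=1}^M4^{-m}\log\frac1{\pi_m(w)}\le C\tau\log(2q)\qquad\text{for all }w\in\Delta.$$

*The partition $\mathcal C_m$ and its weights depend only on $q$, $\tau$ and the first $m$ seminorms.*

*Proof.* Set $\|\cdot\|_{[m]}=0$ for $m\le0$ and $\|\cdot\|_{[M+1]}=\|\cdot\|_{[M]}$. Let

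$$U_m(w)=\{v\in\Delta:\|v-w\|_{[m]}\le2^{-m}\}.$$

Let $\mathrm{KL}$ denote relative entropy, and let $H(v)\in[0,\log q]$ be the relative entropy of $v$ with respect to the uniform distribution. If $v^*$ minimizes $H$ on a closed convex set containing $v$, then by [Csiszár, 1975]

$$\mathrm{KL}(v\|v^*)\le H(v)-H(v^*). \tag{4.5}$$

Define a Markov chain in $\Delta$, with $V_0$ the uniform distribution. Given $V_{m-1}=v$, let $v^*$ minimize $H$ on $\{x\in\Delta:\|x-v\|_{[m-1]}\le2^{2-m}\}$. Let $V_m$ be the empirical distribution of $k_m=\lceil16\tau4^m\rceil$ draws from $v^*$. The law $\mu_m$ of $V_m$ has finite support.

Fix $w$ and put $F(m)=\min_{U_m(w)}H$. This is non-decreasing in $m$. Suppose $v\in U_{m-1}(w)$, and let $w^\circ$ attain $F(m+1)$. By the triangle inequality, $w^\circ$ lies in the set that defines $v^*$, and $v^*\in U_{m-3}(w)$. So (4.5) gives

$$\mathrm{KL}(w^\circ\|v^*)\le f_m:=F(m+1)-F(m-3),\qquad\text{where }\sum_{m=1}^Mf_m\le4\log q.$$

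By Markov's inequality, the empirical distribution of $k_m$ draws from $w^\circ$ is within $2^{-m-1}$ of $w^\circ$ with probability at least $1/2$. On this event it lies in $U_m(w)$. Any laws $P,Q$ and event $A$ satisfy $P(A)\log(1/Q(A))\le\mathrm{KL}(P\|Q)+\log2$. Applying this to the two product laws gives

$$\mathrm P\big(V_m\in U_m(w)\mid V_{m-1}=v\big)\ge\exp(-2k_mf_m-2).$$

Multiplying these bounds along the chain, we obtain

$$\sum_m4^{-m}\log\frac1{\mu_m(U_m(w))}\le\sum_m4^{-m}\sum_{l\le m}(2k_lf_l+2)\le C\tau\log(2q).$$

Now select balls $U_m(v_1),U_m(v_2),\dots$ one at a time, each of largest $\mu_m$-mass among the balls disjoint from those already selected. All balls have positive mass, so the selection stops. Assign $w$ to the first selected ball that meets $U_m(w)$. That ball has mass at least $\mu_m(U_m(w))$, and its centre is within $2\cdot2^{-m}$ of $w$. This assignment defines $\mathcal C_m$, and the masses of the selected balls are the weights. □

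The next lemma partitions $\mathbb B$. It is the only place where $\|\Sigma\|$ enters.

**Lemma 4.2.** *Let $M\ge1$ satisfy $4^M\le4n$, and put $r=2+\log M+\max\{0,\log(\nu/h)\}$. There are successively finer finite partitions $\mathcal A_1,\dots,\mathcal A_M$ of $\mathbb B$, in which each cell $A$ carries a number $\ell(A)\ge1$ and a set $I(A)\subset\{1,\dots,p\}$. Write $\ell_m$ and $I_m$ for their values on the cell of $\mathcal A_m$ containing $u$. Then $\sum_m\sum_{A\in\mathcal A_m}e^{-\ell(A)}\le1$, and the following hold for every $u\in\mathbb B$.*

*(a) $\sum_m4^{-m}\ell_m\le C(\log(2p)+r\log(2N))$.*

*(b) If $v$ lies in the same cell of $\mathcal A_m$ as $u$, then $\|B_u-B_v\|_*\le7\cdot2^{-m}$.*

*(c) $I_1\subset\dots\subset I_M$ and $\log(2+\#I_M)\le C\log(2N)$.*

*(d) If $z$ is the restriction of $u$ to a set disjoint from $I_m$, then $\|B_z\|^2\le2\cdot4^{-m}\|z\|_1$.*

*Proof.* Call $k$ a *neighbour* of $j$ if $\|B_jB_k^\top\|>4^{-M}$. The Gram matrix of $B_1,\dots,B_p$ in the trace inner product is $n\Sigma$. Hence $\sum_k\mathrm{Tr}(ZB_k^\top)^2\le n\|\Sigma\|\|Z\|_F^2$ for every $Z$. Take $Z=e_be_a^\top B_j$ and sum over $a,b\le n$. This gives

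$$\sum_k\|B_jB_k^\top\|_F^2\le n^3\|\Sigma\|.$$

So every $j$ has at most $16n^5\|\Sigma\|$ neighbours.

Given $u$, build a list of indices in $M$ stages, starting from the empty list. In stage $m$, look for an index $j$ whose unlisted neighbours $k$ have $\sum_k|u_k|>4^{-m}$. Pick the smallest such $j$, and append those neighbours in increasing order. Repeat until there is no such $j$. Let $I_m$ be the set listed after stage $m$, and let $c_m$ be the number of picks in that stage.

Different picks append disjoint sets, so $\sum_m4^{-m}c_m\le1$. There are therefore at most $4n$ picks, and

$$\#I_M\le q_0:=\min\{p,\lceil64n^6\|\Sigma\|\rceil\}.$$

This proves (c). For (d), separate neighbours from non-neighbours:

$$\|B_z\|^2\le\sum_{j,k}|z_j||z_k|\,\|B_jB_k^\top\|\le\|z\|_1(4^{-m}+4^{-M}).$$

Call the picks of the first $m$ stages, recorded stage by stage, the *$m$-history* of $u$. Give it the weight $\prod_{l\le m}\frac12(2p)^{-c_l}$. For each $m$ these weights have sum at most one.

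Let $j_1,j_2,\dots$ be the final list. Define a probability vector $w(u)$ on $\{0,\pm1,\dots,\pm q_0\}$. It puts the positive part of $u_{j_a}$ at $a$, the negative part at $-a$, and the remaining mass at $0$. Put

$$\|x\|_{[m]}=\max_{l\le m}\Big\|\sum_{1\le a\le\#I_l}(x_a-x_{-a})B_{j_a}\Big\|_*.$$

This seminorm depends only on the $m$-history.

The seminorm $\|x\|_{[M]}$ is at most $h^{-1/r}$ times the $S_r$ norm of the block diagonal matrix formed from the $M$ sums. When $x$ is a vertex of the simplex, this bound is at most $(M\nu/h)^{1/r}\le e$, because $\|B_j\|_{S_r}^r\le\nu$. By symmetrization and (4.4), Lemma 4.1 applies with $\tau=4e^2r$.

Put $u$ and $v$ in the same cell of $\mathcal A_m$ if they have the same $m$-history and $w(u),w(v)$ share a cell in each of $\mathcal C_1,\dots,\mathcal C_m$. This is well defined, since those partitions depend only on the $m$-history. Set

$$\ell_m=m+\sum_{l\le m}\Big(1+c_l\log(2p)+\log\frac1{\pi_l(w(u))}\Big).$$

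Then $\sum_{A\in\mathcal A_m}e^{-\ell(A)}\le e^{-m}$. Part (a) follows from Lemma 4.1 by exchanging the order of summation.

For (b), the coordinates in $I_m$ contribute at most $\|w(u)-w(v)\|_{[m]}\le4\cdot2^{-m}$. By (d), the remaining coordinates of $u$ and of $v$ contribute at most $\sqrt2\cdot2^{-m}$ each. □

**Lemma 4.3.** *Let $y_1,\dots,y_k\in\mathbb R^d$ have norm at most $a$, let $y_z=\sum_iz_iy_i$, and let $x>0$. With probability at least $1-e^{-x}$, for all $z\in\mathbb R^k$,*

$$|\langle y_z,g\rangle|\le3\Big(a\|z\|_1\sqrt{\log(2k)}+|y_z|\sqrt x\Big).$$

*Proof.* Take the supremum of the left side over those $z$ for which the bracket is at most one. Its mean is at most $\sqrt2$, since $\mathrm E\max_i|\langle y_i,g\rangle|\le a\sqrt{2\log(2k)}$. It is $x^{-1/2}$-Lipschitz in $g$. The result follows by concentration and homogeneity. □

The last lemma is a standard comparison, which reduces (2.1) to the Gaussian case.

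**Lemma 4.4.** *For every seminorm $\Phi$ on symmetric $d\times d$ matrices and every $t\ge1$,*

$$\|\Phi(\xi\xi^\top-I)\|_{L^t}\le C\|\Phi(gg^\top-I)\|_{L^t}.$$

*Proof.* Let $U,V$ be symmetric variables with $\mathrm P(|U|>x)\le a\,\mathrm P(|V|>x)$ for all $x$, where $a\ge1$. Then $\mathrm Ef(U)\le\mathrm Ef(aV)$ for convex $f$. Indeed, if $\theta$ is an independent Bernoulli variable with mean $1/a$, then $|\theta U|$ is stochastically smaller than $|V|$, and $U=\mathrm E(a\theta U\mid U)$.

Let $\tilde\xi$ be an independent copy of $\xi$. Apply this fact to the sub-Gaussian variable $\xi_i-\tilde\xi_i$ and the sub-exponential variable $\xi_i^2-\tilde\xi_i^2$. With Jensen's inequality we get, for convex $f$,

$$\mathrm Ef(\xi_i)\le\mathrm Ef(Cg_i),\qquad\mathrm Ef(\xi_i^2-1)\le\mathrm Ef\big(C(g_i^2-\tilde g_i^2)\big).$$

The off-diagonal part of $\xi\xi^\top-I$ is affine in each $\xi_i$, and the diagonal part is affine in each $\xi_i^2-1$. Replace these variables one at a time and use the triangle inequality. For each part, the $L^t$ norm of $\Phi$ is then at most $C$ times its value for the same part of $gg^\top-I$.

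Finally, the diagonal part of $gg^\top-I$ is its conditional expectation given $|g_1|,\dots,|g_d|$. So each Gaussian part contributes at most $2\|\Phi(gg^\top-I)\|_{L^t}$. □

### 4.2 The main estimate

**Proposition 4.5.** *Let $T\subset\mathbb B$ be finite, with $\|B_u\|_F\le R$ for all $u\in T$. Put $V=\max_{u\in T}\big||B_ug|^2-\|B_u\|_F^2\big|$. Then*

$$\mathrm EV\le CK(R+K)$$

*in each of the following cases.*

*(i) $K^2=\Psi(n)$.*

*(ii) $K^2=\Psi(s)$, where $\log(2p)\le s\le n$, $R^2\ge\nu/s$ and $\log\#T\le\Lambda:=5s\log(2p)$.*

*Proof.* In case (i), take $h=1$ and the least $M$ with $4^M\ge n$. In case (ii), take $h=\lceil\nu/s^4\rceil$ and the least $M$ with $4^M\ge s$. Then $M+r$ is at most $C\log(2n)$ in case (i) and $C\log(2s)$ in case (ii). In both cases Lemma 4.2 gives

$$M\log(2N)+\sum_m4^{-m}\ell_m\le CK^2. \tag{4.6}$$

Put $\zeta=0$ if $h=1$, and $\zeta=\sqrt{h+\Lambda}$ if $h>1$. When $h>1$ we have $R^2\ge s^3h/2$, $\Lambda\le5s^2$ and $4^M\le4s$. Hence in all cases

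$$2^M\zeta\le CR. \tag{4.7}$$

*Step 1: low rank approximations.* In each cell of $\mathcal A_m$ that meets $T$, fix a point $v\in T$. For $u\in T$ in this cell, obtain $S_m$ from $B_v$ by deleting all singular values that are at most $8\cdot2^{-m}$. Put

$$S_0=0,\qquad D_m=S_m-S_{m-1},\qquad Q_m=B_u-S_m.$$

The matrices $S_{m-1}$, $S_m$ and $D_m$ depend on $u$ only through its cell in $\mathcal A_m$. We have $\|S_m\|\le1$ and $\|S_m\|_F\le R$. By Lemma 4.2(b), $\|Q_m\|_*+\|D_m\|_*\le C2^{-m}$. Also,

$$|S_mg|\le Y:=\max_{v\in T}|B_vg|,\qquad|S_m\tilde g|\le\tilde Y:=\max_{v\in T}|B_v\tilde g|.$$

Let $\rho_m$ be the number of singular values of $B_u$ that exceed $2^{-m}$. Then $\sum_m4^{-m}\rho_m\le\frac43R^2$. By Weyl's inequality,

$$\mathrm{sv}_{\rho_m+h}(B_v)\le\mathrm{sv}_{\rho_m+1}(B_u)+\mathrm{sv}_h(B_v-B_u)\le8\cdot2^{-m}.$$

So $S_m$ has rank at most $\rho_m+h-1$, and $D_m$ has at most twice this rank. By (4.1), $\|D_m\|_F^2\le C(4^{-m}\rho_m+h-1)$. Define

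$$a_m=\|D_m\|_F+2^{-m}\sqrt{\ell_m}+2^m\zeta.$$

From (4.6) and (4.7) we obtain

$$\sum_ma_m^2\le C(R+K)^2. \tag{4.8}$$

*Step 2: a decomposition.* Telescoping $\langle Q_mg,Q_m\tilde g\rangle$ over $m$ gives

$$\langle B_ug,B_u\tilde g\rangle=\Pi(g,\tilde g)+\Pi(\tilde g,g)+\langle Q_Mg,Q_M\tilde g\rangle, \tag{4.9}$$

where

$$\Pi(g,\tilde g)=\sum_{m=1}^M\Big\langle\Big(B_u-\frac{S_m+S_{m-1}}2\Big)g,\ D_m\tilde g\Big\rangle.$$

Set $I_{M+1}=\{1,\dots,p\}$, and let $z_m$ be the restriction of $u$ to $I_{m+1}\setminus I_m$. Let

$$G_m=\sum_{j\in I_m}u_jB_j-\frac{S_m+S_{m-1}}2.$$

Then $\|G_m\|\le2$, and $\|G_m\|_*\le C2^{-m}$ by Lemma 4.2(d). The matrix applied to $g$ in the $m$-th term of $\Pi$ equals $G_m+\sum_{l\ge m}B_{z_l}$. Since $D_1+\dots+D_l=S_l$,

$$\Pi(g,\tilde g)=\sum_{m=1}^M\langle G_mg,D_m\tilde g\rangle+\sum_{m=1}^M\langle B_{z_m}g,S_m\tilde g\rangle. \tag{4.10}$$

*Step 3: the two sums.* Fix $t\ge1$. Each bound in Steps 3 and 4 holds for all $u\in T$ and all $m$, outside an event of probability at most $Ce^{-t}$. We first claim that

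$$|D_m\tilde g|\le C\sqrt t\,a_m,\qquad|G_m^\top D_m\tilde g|\le C\sqrt t\,2^{-m}a_m. \tag{4.11}$$

If $h=1$, then $\|D_m\|+\|G_m\|\le C2^{-m}$. Apply (4.2) to $D_m$ in each cell $A$, with $x=\ell(A)+t$. The failure probabilities have sum at most $e^{-t}$, and both bounds follow.

If $h>1$, there are at most $e^{2\Lambda}$ pairs $(u,m)$. Apply (4.2) to $D_m$ and to $G_m^\top D_m$ for each pair, with $x=2\Lambda+t$. Both matrices have operator norm at most $4$. By (4.1), $\|G_m^\top D_m\|_F\le C(2^{-m}\|D_m\|_F+\sqrt h)$. The definition of $\zeta$ now gives (4.11).

Condition on $\tilde g$. In each cell $A\in\mathcal A_m$, apply Lemma 4.3 with $x=\ell(A)+t$ to the vectors

$$B_j^\top D_m\tilde g\quad(j\in I_m),\qquad S_m^\top D_m\tilde g,\qquad S_{m-1}^\top D_m\tilde g.$$

They are determined by the cell and have norm at most $|D_m\tilde g|$. The vector $G_m^\top D_m\tilde g$ is a combination of them with coefficients of $\ell_1$ norm at most $2$. By (4.11) and Lemma 4.2(c),

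$$|\langle G_mg,D_m\tilde g\rangle|\le Ct\,a_m\Big(\sqrt{\log(2N)}+2^{-m}\sqrt{\ell_m}\Big).$$

By the Cauchy–Schwarz inequality, (4.6) and (4.8), the first sum in (4.10) has absolute value at most $CtK(R+K)$.

Next apply Lemma 4.3 in each cell, with the same $x$, to the $p$ vectors $B_j^\top S_m\tilde g$. Using Lemma 4.2(d),

$$|\langle B_{z_m}g,S_m\tilde g\rangle|\le C\tilde Y\Big(\|z_m\|_1\sqrt{\log(2p)}+2^{-m}\sqrt{t\,\ell_m\|z_m\|_1}\Big).$$

Since $\sum_m\|z_m\|_1\le1$, the second sum in (4.10) has absolute value at most $C\sqrt t\,K\tilde Y$. The term $\Pi(\tilde g,g)$ is bounded in the same way, with $Y$ in place of $\tilde Y$.

*Step 4: the remainder.* In case (i), take a $1/2$-net of the unit sphere of $\mathbb R^n$ with at most $5^n$ points. For each net point $y$ and each cell $A\in\mathcal A_M$, apply Lemma 4.3 to $B_1^\top y,\dots,B_p^\top y,S_M^\top y$, with $x=\ell(A)+2n+t$. This gives

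$$|Q_Mg|\le C\Big(\sqrt{\log(2p)}+2^{-M}\sqrt{\ell_M+n+t}\Big)\le C\sqrt t\,K.$$

The same holds for $\tilde g$. So the last term of (4.9) has absolute value at most $CtK^2$.

In case (ii), (4.3) and a union bound over $T$ give

$$|\langle Q_Mg,Q_M\tilde g\rangle|\le Ct\Big(\|Q_M^\top Q_M\|_F\sqrt\Lambda+\|Q_M\|^2\Lambda\Big).$$

By (4.1) and (4.7), $\|Q_M^\top Q_M\|_F\le C2^{-M}R$. Also $2^{-M}\sqrt\Lambda\le CK$. If $h=1$, then $\|Q_M\|^2\Lambda\le C4^{-M}\Lambda\le CK^2$. If $h>1$, then $\|Q_M\|^2\Lambda\le4\zeta\sqrt\Lambda\le CRK$. So the remainder is at most $CtK(R+K)$ in absolute value.

*Step 5: conclusion.* Let $\tilde V=\max_{u\in T}|\langle B_ug,B_u\tilde g\rangle|$. We have shown that $\tilde V/[K(R+K+Y+\tilde Y)]$ exceeds $Ct$ with probability at most $Ce^{-t}$. This ratio therefore has a bounded second moment. By the Cauchy–Schwarz inequality,

$$\mathrm E\tilde V\le CK\big(R+K+(\mathrm EY^2)^{1/2}\big).$$

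We have $|B_ug|^2-|B_u\tilde g|^2=\langle B_u(g+\tilde g),B_u(g-\tilde g)\rangle$, and $(g\pm\tilde g)/\sqrt2$ are independent standard normal vectors. So Jensen's inequality gives $\mathrm EV\le2\mathrm E\tilde V$. Moreover $Y^2\le R^2+V$. Hence

$$\mathrm EV\le CK\big(R+K+\sqrt{\mathrm EV}\big),$$

which implies the result. □

### 4.3 Proof of Theorem 3.1

Let $K^2=\Psi(n)$. Split $\mathbb B$ into

$$T_0=\{\|B_u\|_F\le K\},\qquad T_i=\{2^{i-1}K<\|B_u\|_F\le2^iK\},\quad i\ge1.$$

At most $C\log(2n)$ of these sets are non-empty. For those, let $Z_i=\sup_{T_i}\big||B_ug|-\|B_u\|_F\big|$.

Proposition 4.5(i) extends to each $T_i$ by separability. For $a,b\ge0$ we have $|a-b|\le|a^2-b^2|^{1/2}$ and $b|a-b|\le|a^2-b^2|$. Using the first inequality on $T_0$ and the second on the other sets gives $\mathrm EZ_i\le CK$.

Each $Z_i$ is $1$-Lipschitz in $g$. By concentration and a union bound, $Z=\max_iZ_i$ satisfies $\|Z\|_{L^{2t}}\le CK_t$, where $K_t=K+\sqrt t$.

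Consider the seminorm

$$\Phi(A)=\sup_{u\in\mathbb B}\frac{|\mathrm{Tr}(B_u^\top B_uA)|}{\|B_u\|_F+K_t}.$$

We have $\Phi(gg^\top-I)\le2Z+Z^2/K_t$, whose $L^t$ norm is at most $CK_t$. By Lemma 4.4 and Markov's inequality, with probability at least $1-e^{-t}$,

$$\big||B_u\xi|^2-\|B_u\|_F^2\big|\le CK_t(\|B_u\|_F+K_t)\qquad\text{for all }u\in\mathbb B.$$

The two elementary inequalities above then give $\big||B_u\xi|-\|B_u\|_F\big|\le CK_t$ on $\mathbb B$. Divide by $\sqrt n$ and use homogeneity. □

### 4.4 Proof of Theorem 3.2

For each support of size $\min(s,p)$, take a $1/4$-net of its unit sphere with at most $9^s$ points. Let $T$ be the union of these nets, multiplied by $s^{-1/2}$. Then $T\subset\mathbb B$, $\#T\le(9p)^s$, and

$$\|\hat\Sigma-\Sigma\|_{(s)}\le\frac{2s}n\max_{u\in T}\big||B_u\xi|^2-\|B_u\|_F^2\big|.$$

Take $R^2=n\|\Sigma\|_{(s)}/s$. This is at least $\nu/s$, because $\nu=n\max_j\sigma_{jj}$. Proposition 4.5(ii) and Lemma 4.4 with $t=1$ complete the proof. □

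### 4.5 Proof of Theorem 3.3

Note that $s\ge2$ and $p\geq 3$. If the square root in the stated rate is at most one, then $s\le n$ and Theorem 3.2 gives the upper bound. In (b) we use $N\le\min(p,n+1)$. Otherwise the zero matrix, whose loss is at most one, attains the rate.

For the lower bounds we use Fano's inequality in the following form. Suppose $J\ge3$ laws have covariance matrices at mutual distance at least $\theta$ in $\|\cdot\|_{(s)}$. Suppose each has relative entropy at most $0.1\log J$ with respect to one common law. Then every estimator has risk at least $\theta/8$ under one of them.

It suffices to construct laws with $L=1$ and $n_0\ge2n/L$ columns. Indeed, repeat each column $\lfloor L\rfloor$ times and keep the first $n$ columns. This preserves $\Sigma$, ensures (2.2), and does not increase relative entropy.

**Independent columns.** By the sparse Varshamov–Gilbert bound, there are $J\ge3$ unit $s$-sparse vectors with $\log J\ge cs\log(ep/s)$ and pairwise inner products at most $1-c$ in absolute value (compare [Vu and Lei, 2012]). For each such $v$, take i.i.d. normal columns with covariance $(I+\theta vv^\top)/3$, where $0<\theta\le1$.

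These matrices are at mutual distance at least $c\theta$. The relative entropy with respect to the case $\theta=0$ is at most $n_0\theta^2/4$. Taking $n_0=\lceil2n/L\rceil$, we obtain

$$\mathcal R(\mathcal Q)\ge\mathcal R(\mathcal P)\ge c_\gamma\min\{1,\sqrt{Ls\log p/n}\}. \tag{4.12}$$

This proves (a) if $p$ is bounded by a constant depending on $\gamma$, and (b) if $\min(n,p)$ is so bounded. We exclude these cases from now on.

**Dependent columns.** Let $2^k$ be the largest power of two not exceeding $s$. Let $b>k$ satisfy $2^b\le p$, and let $n_0$ be a power of two. Index the first $2^b$ rows by $\mathbb F_2^b$. For $\omega_1,\dots,\omega_{n_0}\in\mathbb F_2^b$, define

$$\phi_l=\big((-1)^{\omega_l\cdot j}\big)_{j\in\mathbb F_2^b},\qquad\Sigma_0=n_0^{-1}\sum_l\phi_l\phi_l^\top.$$

We shall choose the $\omega_l$ so that

$$\|\Sigma_0-I\|_{(2s)}\le1/4. \tag{4.13}$$

Let $W\subset\mathbb F_2^b$ be a subspace of dimension $k$, and let $0<\theta\le1$. Take independent centred normal variables $\eta_l$ with variances $(1+\theta\,1\{\omega_l\perp W\})/3$. Let $((\chi_{il}))$ be a Hadamard matrix of order $n_0$, and define the $i$-th column to be

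$$n_0^{-1/2}\sum_l\chi_{il}\,\eta_l\,\phi_l.$$

Fill the other $p-2^b$ rows with independent $\mathcal N(0,1/3)$ entries.

The columns are identically distributed. Their covariance on the first $2^b$ coordinates is

$$\Sigma_W=n_0^{-1}\sum_l\mathrm{Var}(\eta_l)\,\phi_l\phi_l^\top,$$

which lies between $\Sigma_0/3$ and $2\Sigma_0/3$. Each of these rows is an orthogonal transform of $\eta$, so (2.2) holds with $L=1$. By (4.13) the law belongs to $\mathcal Q$. It belongs to $\mathcal P$ if $\Sigma_0=I$.

For any subspace $W$, let $u_W$ be its indicator vector scaled to unit length, and let $n(W)=\#\{l:\omega_l\perp W\}$. Then $(\phi_l^\top u_W)^2=\#W\cdot1\{\omega_l\perp W\}$. So (4.13) gives

$$\frac34\le\frac{n(W)\,\#W}{n_0}\le\frac54\qquad\text{whenever }\#W\le2s.$$

If $W\ne\tilde W$ both have dimension $k$, then $W+\tilde W$ contains a subspace of dimension $k+1$. Hence

$$u_W^\top(\Sigma_W-\Sigma_{\tilde W})u_W=\frac{\theta2^k}{3n_0}\big(n(W)-n(W+\tilde W)\big)\ge\frac\theta3\Big(\frac34-\frac58\Big)=\frac\theta{24}.$$

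The relative entropy with respect to the case $\theta=0$ is at most $n(W)\theta^2/4\le n_0\theta^2/s$. There are at least $\max\{3,2^{k(b-k)}\}$ subspaces of dimension $k$. By Fano's inequality, the minimax risk is at least

$$c\min\Big\{1,\sqrt{s\,k(b-k)/n_0}\Big\}. \tag{4.14}$$

**Choice of parameters for (b).** Let $n_0$ be the least power of two that is at least $2n/L$. Let $2^b$ be the largest power of two not exceeding $\min(p,n_0)$. Let every element of $\mathbb F_2^b$ occur equally often among the $\omega_l$, so that $\Sigma_0=I$.

The assumptions give $2^{b-k}\ge\frac12\min(n,p)^\gamma$. Hence $k(b-k)\ge c_\gamma\log s\log\min(n,p)$. Now (4.12) and (4.14) prove (b).

**Choice of parameters for (a).** Let $2^b$ be the largest power of two not exceeding $p$. Then $k(b-k)\ge c_\gamma\log s\log p$. Let $n_0$ be the least power of two that is at least $\max\{2n/L,\ C_0s\log s\log p\}$, where $C_0$ is a large absolute constant. Then (4.14) proves (a), provided (4.13) can be arranged.

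To arrange it, draw the $\omega_l$ independently and uniformly, and put $a=\mathrm E\|\Sigma_0-I\|_{(2s)}$. Let $\xi_l$ be independent, taking the values $0,\sqrt2,-\sqrt2$ with probabilities $1/2,1/4,1/4$. The variables $\xi_l^2-1$ are random signs. By symmetrization,

$$a\le2\,\mathrm E\Big\|n_0^{-1}\sum_l(\xi_l^2-1)\phi_l\phi_l^\top\Big\|_{(2s)}.$$

Given the $\omega_l$, the matrix with columns $\xi_l\phi_l$ satisfies (2.1) and (2.2), with $L=1$ and $\Sigma=\Sigma_0$. Theorem 3.2 and Jensen's inequality give

$$a\le C\Big(\sqrt{(1+a)/C_0}+1/C_0\Big).$$

Thus $a\le1/4$ for large $C_0$, and some realization satisfies (4.13). □

### 4.6 Proof of Theorems 3.4 and 3.5

Constants here may also depend on $\epsilon$. Once Theorem 3.1 is available, the arguments follow those for independent data [Bickel et al., 2009], [Vu and Lei, 2012].

Since $L\ge\sigma_{11}\ge\epsilon$, we have $N\le\min(p,n+\epsilon^{-2})$. Apply Theorem 3.1 with $t=\log(2p)$ and use (3.1). With probability at least $1-1/(2p)$,

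$$\Big|\sqrt{x^\top\hat\Sigma x}-\sqrt{x^\top\Sigma x}\Big|\le\frac{C\|x\|_1}{\sqrt{C_1s}}\qquad\text{for all }x.$$

For large $C_1$ this implies

$$|x^\top(\hat\Sigma-\Sigma)x|\le\frac\epsilon4|x|^2\qquad\text{whenever }\|x\|_1\le4\sqrt s\,|x|. \tag{4.15}$$

Let $v$ be a fixed $(s+1)$-sparse vector with $|v|\le\epsilon^{-1}$. The $j$-th coordinate of $n\hat\Sigma v$ is $\xi^\top B_j^\top B_v\xi$. Moreover,

$$\|B_j^\top B_v\|_F^2\le Ln\,v^\top\Sigma v,\qquad\|B_j^\top B_v\|\le L\|v\|_1.$$

Apply (4.3) with $x=2\log(2p)$ for each $j$, and use (3.1). With probability at least $1-1/(2p)$,

$$\|(\hat\Sigma-\Sigma)v\|_\infty\le C\Big(\sqrt{\frac{L\log p}n}+\frac{L\sqrt s\log p}n\Big)\le C\sqrt{\frac{L\log p}n}. \tag{4.16}$$

For Theorem 3.4, take $v=e_1-\beta$. Then $\epsilon|v|^2\le v^\top\Sigma v\le\sigma_{11}\le\epsilon^{-1}$, and $(\Sigma v)_j=0$ for $j\ge2$. Choose $C_2$ so that the right side of (4.16) is at most $\lambda/2$. Let $x=\hat\beta-\beta$, and let $S$ be the support of $\beta$. Comparing the objective at $\hat\beta$ and at $\beta$ gives

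$$0\le x^\top\hat\Sigma x\le3\lambda\|x_S\|_1-\lambda\|x_{S^c}\|_1.$$

Hence $\|x\|_1\le4\sqrt s|x|$. By (4.15), $\frac34\epsilon|x|^2\le3\lambda\sqrt s|x|$, which proves Theorem 3.4.

For Theorem 3.5, let $v$ be the leading eigenvector and let $x=\hat v-v$, which is $2s$-sparse. The spectral gap and the definition of $\hat v$ give

$$\frac\epsilon2|x|^2\le v^\top\Sigma v-\hat v^\top\Sigma\hat v\le2x^\top(\hat\Sigma-\Sigma)v+x^\top(\hat\Sigma-\Sigma)x.$$

By (4.15), $\epsilon|x|\le8\sqrt{2s}\,\|(\hat\Sigma-\Sigma)v\|_\infty$. Now (4.16) proves Theorem 3.5. □

## References

K. Ball, E. A. Carlen, and E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 115:463–482, 1994.

S. Basu and G. Michailidis. Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.*, 43(4):1535–1567, 2015.

M. Bhattacharjee and A. Bose. Consistency of large dimensional sample covariance matrix under weak dependence. *Stat. Methodol.*, 20:11–26, 2014.

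P. J. Bickel and E. Levina. Regularized estimation of large covariance matrices. *Ann. Statist.*, 36(1):199–227, 2008.

P. J. Bickel, Y. Ritov, and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, 37(4):1705–1732, 2009.

J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, and S. Rao. An improved lower bound for sparse reconstruction from subsampled Walsh matrices. *Discrete Analysis*, 2023.

W. Burstein, A. Iosevich, and B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026.

I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 3(1):146–158, 1975.

B. Efron. Are a set of microarrays independent of each other? *Ann. Appl. Stat.*, 3(3):922–942, 2009.

I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2169, pages 163–179. Springer, 2017.

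F. Krahmer, S. Mendelson, and H. Rauhut. Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.*, 67(11):1877–1904, 2014.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, exposé 5, 1981.

G. Raskutti, M. J. Wainwright, and B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.*, 11:2241–2259, 2010.

M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 18(82):1–9, 2013.

H. Shu and B. Nan. Estimation of large covariance and precision matrices from temporally dependent observations. *Ann. Statist.*, 47(3):1321–1350, 2019.

R. van Handel. Chaining, interpolation and convexity II: the contraction principle. *Ann. Probab.*, 46(3):1764–1805, 2018.

V. Q. Vu and J. Lei. Minimax rates of estimation for sparse PCA in high dimensions. In *Proceedings of AISTATS*, pages 1278–1286, 2012.

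K. C. Wong, Z. Li, and A. Tewari. Lasso guarantees for β-mixing heavy-tailed time series. *Ann. Statist.*, 48(2):1124–1142, 2020.
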